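# On Layer Order and the Error Surfaces of Deep Low-Gain Networks

Claude

*Autonomous unpublished manuscript*

Permutations and sign flips of hidden units carry each optimum of a *tanh* network to many others on the same sphere, and it has been suggested that this makes optima easy to find when the sphere is small. In this paper it is shown that deep networks operating in their nearly linear range have a further, approximate symmetry, the permutation of whole layers, and that this symmetry creates traps.

We assume gaussian inputs, a random orthogonal teacher with $L\ge 2$ hidden layers of large width $M$, and a student whose weight matrices and mean unit inputs obey an arbitrary fixed bound. The gain $\epsilon$ is small but independent of $M$. If the student has at most $(1-\delta)M$ spare units, then with high probability its weight vectors with error at most $c\epsilon^4$ form $L!$ separated valleys, one for each ordering of the teacher's layers. In every valley but one the least error is of order $\epsilon^8$. The threshold of $M$ spare units is sharp: with $(1+\delta)M$ of them divided between two layers, and a large enough weight bound, the barrier to exchanging those layers falls to $O(\epsilon^8)$. Consequences for unconstrained local minima and for gradient descent are derived at fixed width as the gain tends to zero.

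## 1 Introduction

The networks studied here are multilayer perceptrons with $M$ inputs, $M$ outputs, and $L\ge2$ hidden layers. They compute

$$
u_1=W_1x+\beta_1,\qquad u_{l+1}=W_{l+1}\,s(u_l)+\beta_{l+1},\qquad y(x,\mathbf w)=u_{L+1},
$$

where

$$
\begin{aligned}
s(u)&=\epsilon^{-1}\tanh(\epsilon u),\ \text{applied componentwise, with gain } 0<\epsilon\le1\\
M_l&=\text{number of units on hidden layer } l,\ \text{assumed to be}\ \ge M\\
r&=\textstyle\sum_l(M_l-M)=\text{number of spare units}\\
\mathbf w&=\text{vector of all weights and biases.}
\end{aligned}
$$

The gain only fixes the scale of the signals: $\epsilon y$ is the response to the input $\epsilon x$ of an ordinary *tanh* network with the same matrices and with biases $\epsilon\beta_l$.

The function $f$ to be learned is computed by a *teacher* network with $M$ units per layer, zero biases, and matrices

$$
W_1=O_1,\qquad W_{l+1}=O_{l+1}O_l^{\mathrm T}\quad(l<L),\qquad W_{L+1}=O_L^{\mathrm T},\tag{1.1}
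$$

where $O_1,\dots,O_L$ are orthogonal. Every bias-free network with square orthogonal matrices takes this form after an orthogonal change of output coordinates. The teacher is *random* if the $O_k$ are independent and uniformly distributed. Orthogonal matrices at low gain are a familiar operating regime for deep networks (Saxe *et al.* 2014; Pennington *et al.* 2017).

The input $x$ is a standard gaussian vector, and the error surface of the *student* network is

$$
F(\mathbf w)=M^{-1}\,\mathbb E\,|y(x,\mathbf w)-f(x)|^2 .
$$

We write $|\cdot|$ for the Euclidean length of a vector, matrix, or tensor, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_p$ for the $L_p$ norm. For $R\ge1$, the *search region* $\Omega_R$ consists of the weight vectors with $\|W_l\|\le R$ for every $l$ and $|\mathbb E u_j|\le R$ for the input $u_j$ of every hidden unit $j$.

Chen *et al.* (1993) studied the group $G$ generated by interchanges and sign flips of hidden units. They called the orbit of an optimum a *spherical throng*. They conjectured that learning first moves outward to the sphere of such a throng and then homes in on one of its members, and suggested that a throng of small radius is an easy target. Our main purpose is to describe the low-lying part of the error surface in such a situation, and to find how many spare units are needed to change it.

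Most rigorous work on traps in teacher–student problems concerns one hidden layer. For orthonormal ReLU teachers, Safran and Shamir (2018) certified nonoptimal local minima, and Arjevani and Field (2022) showed that one or two spare units destroy several families of them (see also Huang *et al.* 2026). Traps that survive large amounts of spare width have been obtained from specially constructed data or teachers (Venturi *et al.* 2019; Ding *et al.* 2022; Zimmermann *et al.* 2026). Critical points produced by duplicating units were studied by Fukumizu and Amari (2000) and Şimşek *et al.* (2021), and experiments indicate that widening by a constant factor makes training reliable (Martinelli *et al.* 2024). The traps found below are caused by depth and occur for typical teachers. We know of no earlier classification of valleys, or sharp width threshold, for a random deep nonlinear teacher.

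In Section 2 we show that reordering the teacher's layers costs an error of only $O(\epsilon^8)$. Section 3 isolates the properties of random teachers that we need.

Section 4 contains the main result, Theorem 2. For a wide random teacher, small gain, and $r\le(1-\delta)M$, the part of $\Omega_R$ where $F\le c\epsilon^4$ falls into $L!$ separated valleys, and only one of them contains an optimum. None of the constants depends on $M$. In Section 5 we show that the restriction on $r$ is sharp when $R$ is large.

In Section 6 the width is fixed and the gain tends to zero. We show that, without spare units, the false valleys contain local minima of the unconstrained surface. We also show that gradient descent from zero biases reaches the true valley on a prescribed schedule with probability at most $1/L!$. Section 7 discusses implications and limitations.

## 2 Layer Interchanges

In this section we describe the approximate symmetry. Its origin is the classical fact that maps close to the identity commute to first order. A related insensitivity to reordering has been observed in trained residual networks (Veit *et al.* 2016).

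**Definition 1.** For a permutation $\pi$ of $\{1,\dots,L\}$, let $\mathbf w_\pi$ be given by equations 1.1 with $O_l$ replaced by $O_{\pi(l)}$. All biases, and all weights into and out of spare units, are zero. The number of inversions of $\pi$ is denoted by $\ell(\pi)$.

Thus $\mathbf w_{\rm id}$ is the teacher. All the $\mathbf w_\pi$ lie on the sphere of radius $\sqrt{(L+1)M}$.

**Definition 2.** Put $A_l=W_l\cdots W_1$ and $B_l=W_{L+1}\cdots W_{l+1}$. If hidden unit $j$ lies on layer $l=l(j)$, its *input vector* $a_j$ is the corresponding row of $A_l$, and its *output vector* $b_j$ is the corresponding column of $B_l$. Let $A$ have all the $a_j$ as rows and $B$ have all the $b_j$ as columns. Let $\omega$ be the matrix, indexed by pairs of hidden units, whose $(l,k)$ block is $W_l\cdots W_{k+1}$ for $k<l$ and zero otherwise.

For zero biases the $a_j$ are the "entangled weights" of Fiedler *et al.* (2023) at the origin. Those authors noted that assigning such vectors to layers is a separate problem from finding them.

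The rows of $O_1,\dots,O_L$ will be denoted by $e_i$, $1\le i\le LM$, and $i$ has *type* $k$ if $e_i$ is a row of $O_k$. For every $\mathbf w_\pi$, the nonzero pairs $(a_j,b_j)$ are just the pairs $(e_i,e_i)$.

**Theorem 1.** *Let $\mathbf w\in\Omega_R$, with at most $2LM$ hidden units. There are polynomial maps $y_d$ of degree at most $d$ such that*

$$
\|y-y_1-\epsilon^2y_3-\epsilon^4y_5\|_2\le C\epsilon^5\sqrt M,\qquad \|y_3\|_2+\|y_5\|_2\le C\sqrt M,
$$

*where $C$ depends only on $L$ and $R$. The terms of degree $d$ in $y_d$ are, respectively, $B_lA_lx$ (for any $l$), $-\frac13\sum_jb_j\langle a_j,x\rangle^3$, and*

$$
\frac13\sum_{j,j'}\omega_{jj'}\,b_j\langle a_j,x\rangle^2\langle a_{j'},x\rangle^3+\frac2{15}\sum_jb_j\langle a_j,x\rangle^5.\tag{2.1}
$$

*If the biases vanish, there are no other terms. In particular, $F(\mathbf w_\pi)\le C_L\epsilon^8$, with $C_L$ depending only on $L$.*

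**Proof.** Put $\rho(u)=\epsilon^{-2}(s(u)-u)$. For all real $u$,

$$
\rho(u)=-\tfrac13u^3+\tfrac2{15}\epsilon^2u^5+O(\epsilon^4|u|^7),\qquad |\rho'(u)|\le u^2 .
$$

Collect the inputs of all hidden units in one vector $u$, put $g=Ax+\mathbb Eu$, and write $\phi^\circ=\phi-\mathbb E\phi$. The network equations become

$$
u=g+\epsilon^2v,\qquad v=\omega\,\rho(u)^\circ,\qquad y=y_1+\epsilon^2B\rho(u)^\circ,
$$

where $y_1=B_lA_lx+\mathbb Ey$. The matrices $A$, $B$, $\omega$ and the Jacobian of $u$ have bounded operator norms.

We use the gaussian inequality $\|\phi^\circ\|_p\le C_p\|\nabla\phi\|_p$ (Pisier 1986). It shows that each moment of $u_j$ is bounded. Since $|\nabla v_j|^2\le C\sum_{j'}\omega_{jj'}^2u_{j'}^4$, it shows the same for $v_j$. Therefore, in $L_2$,

$$
\rho(u_j)=-\tfrac13g_j^3+\epsilon^2\left(\tfrac2{15}g_j^5-g_j^2v_j\right)+O(\epsilon^4).\tag{2.2}
$$

Let $\bar v=-\frac13\omega(g^3)^\circ$, with powers taken componentwise. Its components also have bounded moments, and equation 2.2 gives $\|v-\bar v\|_2\le C\epsilon^2\sqrt M$. By the Cauchy–Schwarz inequality,

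$$
\sum_j\|g_j^2(v_j-\bar v_j)\|_2^2\le C\sum_j\|v_j-\bar v_j\|_2\le C\epsilon^2M .
$$

The expansion follows, with $y_3=-\frac13B(g^3)^\circ$ and $y_5=B(\frac2{15}g^5-g^2\bar v)^\circ$. When the biases vanish, all the means vanish because the functions involved are odd. Finally, all the $\mathbf w_\pi$ have the same $y_1$ and $y_3$. □

We shall separate the terms of this expansion using Hermite polynomials. If $\Theta$ is a tensor with one output slot and $d$ input slots, let $\mathrm{He}(\Theta)$ be the Hermite component of degree $d$ of the map $x\mapsto\Theta[x,\dots,x]$. It is orthogonal to all polynomials of lower degree, and

$$
\mathbb E\langle \mathrm{He}(\Theta),\mathrm{He}(\Theta')\rangle=\sum_\sigma\langle\Theta,\sigma\Theta'\rangle,\tag{2.3}
$$

where $\sigma$ runs over the $d!$ permutations of the input slots.

## 3 Generic Teachers

In this section we replace randomness by two deterministic conditions. Let $\mathcal D_k$ be the algebra spanned by the matrices $e_ie_i^{\mathrm T}$ with $i$ of type $k$.

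**Definition 3.** A teacher is *$\theta$-generic* if

1. $|\langle e_i,e_{i'}\rangle|\le\theta$ whenever $i\ne i'$, and
2. $|\mathrm{tr}(D_1\cdots D_p)|\le\theta M$ whenever $1\le p\le1/\theta$, each $D_t\in\mathcal D_{k_t}$ has trace zero and operator norm at most one, and $k_t\ne k_{t+1}$ for $t<p$.

This definition does not depend on the order of the layers. Its first condition forces $M\ge\theta^{-2}$.

**Lemma 1.** *For fixed $L$ and $\theta$, a random teacher is $\theta$-generic with probability tending to one as $M\to\infty$.*

**Proof.** Each inner product in condition 1 exceeds $\theta$ in magnitude with probability at most $2e^{-\theta^2M/2}$.

Changing the sign of a row does not affect condition 2, so we may take the $O_k$ uniform on $SO(M)$. Fix $p$, the types $k_t$, and the coefficients of the $D_t$. By the asymptotic freeness of independently rotated bounded matrices (Collins and Śniady 2006), the mean of $M^{-1}\mathrm{tr}(D_1\cdots D_p)$ tends to zero. This holds for every sequence of admissible coefficients, and hence uniformly.

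The same quantity is a $2p/\sqrt M$-Lipschitz function of the $O_k$. It therefore deviates from its mean by $\theta/3$ with probability at most $2e^{-cM^2}$, where $c=c(p,\theta)>0$ (Meckes 2019, Theorem 5.17). A net of $e^{O(M)}$ choices of coefficients approximates all the normalized traces to within $\theta/3$, and a union bound finishes the proof. □

From here until the end of Section 4 we consider sequences of $\theta$-generic teachers with $\theta\to0$. The numbers $L$, $R$, and $\delta\in(0,1]$ are fixed. We write $X\approx Y$ when $|X-Y|^2=o(M)$. All projections are orthogonal.

**Lemma 2.** *Let $D_k\in\mathcal D_k$ have bounded operator norms, let $P$ be a projection of rank at least $\delta M$, and suppose that $(\sum_kD_k)P\approx\lambda P$ for a constant $\lambda$. Then, along a subsequence, there are constants $\lambda_k$ with sum $\lambda$ such that $D_kP\approx\lambda_kP$ for each $k$. If the $D_k$ are projections and $\lambda=0$, then also $\sum_k\mathrm{tr}D_k\le(1-\delta+o(1))M$.*

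**Proof.** Pass to a subsequence along which the normalized trace of every word in $D_1,\dots,D_L,P$ converges. The GNS construction realizes the limits as self-adjoint elements $d_k$ and a projection $p$ in a von Neumann algebra with a faithful tracial state $\varphi$. The $d_k$ are free by Definition 3, and $\varphi(p)\ge\delta$. Moreover, $p$ lies below the eigenprojection $q$ of $\sum d_k$ for the eigenvalue $\lambda$.

We use the following theorem of Bercovici and Voiculescu (1998, Theorem 7.4). If the sum of two free self-adjoint elements has an atom of mass $m>0$ at $\lambda$, then the summands have atoms of masses $m_1,m_2$ at points whose sum is $\lambda$, and $m=m_1+m_2-1$.

The intersection of the two corresponding eigenprojections has trace at least $m$ and lies below the eigenprojection of the sum. Hence it equals that eigenprojection. By induction, $q=\bigwedge_kq_k$, where $q_k$ is the eigenprojection of $d_k$ for an eigenvalue $\lambda_k$, and

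$$
\sum_k\lambda_k=\lambda,\qquad \sum_k(1-\varphi(q_k))=1-\varphi(q)\le1-\delta .
$$

The first assertion follows from $p\le q_k$. In the second case every $\lambda_k$ is zero, so that $q_k=1-d_k$. □

We shall also use some elementary estimates. A family of $O(M)$ vectors or tensors is a *Bessel family* if the matrix having them as columns has bounded operator norm. The families $(e_i)$, $(a_j)$, and $(b_j)$ are examples. The property survives the application of a bounded operator, and tensoring each member with a vector of bounded length. For a Bessel family $(x_j)$ we have the following facts.

- **(B1)** For arbitrary $z_j$, $|\sum x_j\otimes z_j|^2\le C\sum|z_j|^2$. Likewise, contracting a tensor $T$ with each $x_j$ gives vectors whose squared lengths sum to at most $C|T|^2$.
- **(B2)** If $(z_j)$ is also Bessel, then $|\sum x_jz_j^{\mathrm T}|^2\le C\sum|x_j||z_j|$. This holds because the squared length of a matrix is at most its operator norm times its trace norm.
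- **(B3)** The matrix of inner products between two Bessel families has bounded operator norm, so its rows and columns have bounded length. An entrywise product of two or more such matrices therefore has bounded absolute row and column sums, and hence bounded operator norm.

## 4 The Structure of the Low-Error Set

We now come to the main result.

**Theorem 2.** *For $L\ge2$, $R\ge1$, and $0<\delta\le1$ there are positive constants $\theta$, $\epsilon_0$, and $c$, depending only on these three numbers, with the following property. Suppose that the teacher is $\theta$-generic, that $\epsilon\le\epsilon_0$, and that $r\le(1-\delta)M$. Then*

$$
\{\mathbf w\in\Omega_R: F(\mathbf w)\le c\epsilon^4\}
$$

*is the union of $L!$ disjoint, compact, $G$-invariant sets $V_\pi$, with $\mathbf w_\pi\in V_\pi$, and*

$$
\tfrac18\,\delta^2\,\ell(\pi)\,\epsilon^8\ \le\ \min_{V_\pi}F\ \le\ C_L\epsilon^8\ <\ c\epsilon^4 .
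$$

*In particular, for $\pi\ne\mathrm{id}$, the set $V_\pi$ contains a nonoptimal local minimum of $F$ on $\Omega_R$, and every path in $\Omega_R$ from $V_\pi$ to an optimum rises above $c\epsilon^4$.*

We call the $V_\pi$ *valleys*, although they need not be connected. The difficulty in the proof is that a student with spare units can split teacher units among several layers, or imitate them by combinations of unrelated units. We shall show that on some subspace of inputs of dimension at least $\delta M$ it does neither.

**Definition 4.** A pair $(j,i)$, consisting of a student unit and a teacher unit, is *$\pi$-admissible* if $i$ has type $\pi(l(j))$. Let $\kappa_j$ be the maximum of $\langle a_j,e_i\rangle^2$ over those $i$ for which $(j,i)$ is not $\pi$-admissible. The *mismatch* of $\mathbf w$ with $\pi$ is

$$
\Delta_\pi(\mathbf w)=\min_P\ M^{-1}\sum_j\kappa_j\,|Pa_j|^2,
$$

where $P$ runs over the projections of rank $\lceil\delta M\rceil$.

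The mismatch is $G$-invariant and is Lipschitz on $\Omega_R$. Since $\sum_ie_ie_i^{\mathrm T}=LI$, a minimizing $P$ satisfies

$$
\sum_{(j,i)\ \text{not }\pi\text{-admissible}}\langle a_j,e_i\rangle^2\langle Pa_j,e_i\rangle^2\le LM\Delta_\pi(\mathbf w).\tag{4.1}
$$

A *test sequence* is a sequence of teachers, gains, and students with $r\le(1-\delta)M$ and $\mathbf w\in\Omega_R$, along which $\theta$, $\epsilon$, and $F(\mathbf w)/\epsilon^4$ tend to zero. Taking the Hermite components of degrees one and three in Theorem 1, we find that along a test sequence

$$
B_lA_l\approx I\quad\text{for every } l,\tag{4.2}
$$

$$
\sum_jb_j\otimes a_j^{\otimes3}\approx\sum_ie_i^{\otimes4}.\tag{4.3}
$$

The theorem will follow from three lemmas. The first is an approximate uniqueness theorem for the decomposition 4.3. Its rank count was suggested by the exact uniqueness theory of Kruskal (1977) and Lovitz and Petrov (2023).

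**Lemma 3.** *Every test sequence has a subsequence along which $\Delta_\pi(\mathbf w)\to0$ for some $\pi$.*

**Proof.** *Step 1: Sorting the units.* Let $S$ be the operator $\sum_ie_i^{\otimes2}(e_i^{\otimes2})^{\mathrm T}$, which has norm at most $L$. Put $o_j=(I-S)a_j^{\otimes2}$. The $o_j$ form a Bessel family. By (B1),

$$
|(I-S)e_i^{\otimes2}|=\Big|\sum_{i'\ne i}\langle e_i,e_{i'}\rangle^2e_{i'}^{\otimes2}\Big|=O(\theta).\tag{4.4}
$$

Conversely, bounded vectors $a$ with $|(I-S)a^{\otimes2}|\to0$ approach the union of the lines spanned by the $e_i$. To see this we may assume that $|a|=1$, so that $\sum_i\langle a,e_i\rangle^4\to1$. At most $L\theta^{-1/2}$ indices have $\langle a,e_i\rangle^2>\theta^{1/2}$, and the Gram matrix of these $e_i$ has norm at most $1+L\theta^{1/2}$. Thus

$$
\sum_i\langle a,e_i\rangle^4\le(1+L\theta^{1/2})\max_i\langle a,e_i\rangle^2+L\theta^{1/2},
$$

and the maximum tends to one.

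Pass to a subsequence along which the measures that put mass $1/M$ at each $|o_j|$ converge weakly to a measure $\nu$. Let $t\to0$ so slowly that $M^{-1}\#\{j:|o_j|\le t\}\to\nu(\{0\})$. Call $j$ *aligned* if $|o_j|\le t$, and *stray* otherwise. Uniformly over aligned units,

$$
a_j=\alpha_je_{i(j)}+o(1)
$$

for suitable $i(j)$ and bounded $\alpha_j$. Also,

$$
\lim_{\zeta\to0}\ \limsup\ M^{-1}\#\{j\text{ stray}:|o_j|<\zeta\}=0.\tag{4.5}
$$

Call a teacher unit $i$ *covered* if $i=i(j)$ for some aligned $j$, and choose one such unit $j(i)$ as its *representative*. Let $n$ be the number of uncovered teacher units. The set $J$ of student units that are not representatives has $r+n$ elements and contains all the stray units.

*Step 2: Finding a subspace that $J$ does not see.* For a positive semidefinite matrix, let $N_\tau$ denote the number of its eigenvalues below $\tau$. Let $\Gamma_a$, $\Gamma_o$, and $\Gamma$ be the Gram matrices of the $a_j$, the $o_j$, and the $a_j\otimes o_j$, for stray $j$. Then $\Gamma$ is the entrywise product $\Gamma_a\circ\Gamma_o$. We first show that

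$$
N_\tau(\Gamma)\ge n-o(M)\quad\text{for every fixed }\tau>0.\tag{4.6}
$$

Let $B_*$ have the stray $b_j$ as columns. Apply $I-S$ to the last two slots of 4.3. By (B1) and 4.4, the teacher terms and the aligned terms are negligible. Hence $\sum_{j\text{ stray}}b_j\otimes a_j\otimes o_j\approx0$, and so $B_*\Gamma\approx0$.

Next let $E$ have the $n$ uncovered $e_i$ as columns, and put $Z_{ji}=\langle a_j,e_i\rangle^3$ for $j$ stray and $i$ uncovered. Contracting 4.3 with the uncovered $e_i^{\otimes3}$ gives $B_*Z\approx E$. The omitted terms involve inner products that are uniformly $o(1)$ and whose squares sum to $O(M)$, so their sixth powers sum to $o(M)$.

Let the constant $K\ge1$ bound $\|\Gamma\|$, $\|B_*\|$, and $\|Z\|$. For a fixed integer $m$ put

$$
Q=(I-\Gamma/K)^m,\qquad H=QZ .
$$

Then $B_*H\approx E$. For any fixed polynomial $\psi$, the matrix $\Psi=\psi(H^{\mathrm T}H)$ has bounded absolute row sums, by (B3). The entries of $E^{\mathrm T}E-I$ have magnitude at most $\theta$. Consequently

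$$
|\Psi|^2=|E\Psi|^2+O(\theta M)\le K^2|H\Psi|^2+o(M).
$$

In terms of the $n$ eigenvalues $\lambda\in[0,K^2]$ of $H^{\mathrm T}H$, this says that

$$
\sum_\lambda\psi(\lambda)^2(1-K^2\lambda)\le o(M).
$$

By uniform approximation the same holds for continuous $\psi$. Taking $\psi^2=\max(1-K^2\lambda,0)$ shows that $n-o(M)$ singular values of $H$ are at least $1/(2K)$. So at least $n-o(M)$ eigenvalues of $Q$ are at least $1/(2K^2)$. For $0<\tau<1$, choosing $m$ with $(1-\tau/K)^m<1/(2K^2)$ proves 4.6.

We now transfer 4.6 to $\Gamma_a$. Oppenheim's inequality states that $\det(X\circ Y)\ge\det X\prod_jY_{jj}$ for positive semidefinite $X$ and $Y$ (Horn and Johnson 2013, Section 7.8). Fix $\zeta,\tau_0\in(0,1)$, and use primes for the principal submatrices indexed by stray units with $|o_j|\ge\zeta$. For $\tau<\tau_0$,

$$
C^M\tau^{N_\tau(\Gamma')}\ge\det(\Gamma'+C\tau I)\ge\det\big((\Gamma_a'+\tau I)\circ\Gamma_o'\big)\ge(\tau_0\zeta^2)^{CM}\,\tau^{N_{\tau_0}(\Gamma_a')} .
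$$

Taking logarithms and using eigenvalue interlacing, we get

$$
N_{\tau_0}(\Gamma_a)\ge N_\tau(\Gamma)-\#\{j\text{ stray}:|o_j|<\zeta\}-\frac{C(\tau_0,\zeta)\,M}{\log(1/\tau)} .
$$

Divide by $M$, pass to the limit along the sequence, and then let $\tau\to0$ and $\zeta\to0$, in that order. By 4.5 and 4.6, $N_{\tau_0}(\Gamma_a)\ge n-o(M)$.

Let $A_J$ have the rows $a_j$, $j\in J$. The matrix $A_JA_J^{\mathrm T}$ has order $r+n$ and contains $\Gamma_a$ as a principal submatrix. It therefore has at most $r+o(M)$ eigenvalues that are at least $\tau_0$, and the same is true of $A_J^{\mathrm T}A_J$. Let $P$ project onto the span of the $\lceil\delta M\rceil$ lowest eigenvectors of the latter matrix. Since $r\le(1-\delta)M$ and $\tau_0$ is arbitrary,

$$
\sum_{j\in J}|Pa_j|^2=o(M).\tag{4.7}
$$

*Step 3: Assigning types to layers.* Put $p_i=|Pe_i|^2$. Define $z_i=|\alpha_{j(i)}^3b_{j(i)}-e_i|$ for covered $i$, and $z_i=1$ otherwise.

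Contract 4.3 with the tensors $e_i\otimes e_i\otimes Pe_i$. The units of $J$ are negligible by 4.7. As in Step 2, so are the teacher units other than $i$ and their representatives. What remains is $\sum_ip_i^2z_i^2=o(M)$. By the Cauchy–Schwarz inequality and the boundedness of the $z_i$, both $\sum_ip_iz_i$ and $\sum_i\sqrt{p_i}\,z_i$ are $o(M)$.

Call $i$ *matched* if $z_i\le\frac12$. The sum of $p_i$ over unmatched units is $o(M)$. For matched units, $|\alpha_{j(i)}|$ lies between two positive constants. Put $d_{li}=\alpha_{j(i)}^{-2}$ if $i$ is matched and $j(i)$ is on layer $l$, and $d_{li}=0$ otherwise. By 4.2, 4.7, (B1), and (B2),

$$
P\approx\sum_{l(j)=l}b_j(Pa_j)^{\mathrm T}\approx\sum_{i:\,d_{li}\ne0}\alpha_{j(i)}b_{j(i)}(Pe_i)^{\mathrm T}\approx\sum_id_{li}\,e_ie_i^{\mathrm T}P .
$$

Apply Lemma 2 once for each layer. Along a subsequence we obtain constants $\lambda_{lk}$ with

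$$
\sum_k\lambda_{lk}=1,\qquad\sum_{i\text{ of type }k}(d_{li}-\lambda_{lk})^2p_i=o(M).\tag{4.8}
$$

The $p_i$ of any one type sum to $\lceil\delta M\rceil$. Hence each type $k$ contains an index $i$, varying along the sequence, for which $d_{li}\to\lambda_{lk}$ for all $l$. For a given $i$, at most one $d_{li}$ is nonzero. So each column of $(\lambda_{lk})$ has at most one nonzero entry. As each row sums to one, this is a permutation matrix, say with $\lambda_{l\pi(l)}=1$.

It remains to estimate the sum in Definition 4. The units of $J$ contribute $o(M)$ by 4.7. A representative for which $(j(i),i)$ is $\pi$-admissible has $\kappa_{j(i)}=o(1)$. For the other representatives the sum of the $p_i$ is $o(M)$, by 4.8 and the bound for unmatched units. Thus $\Delta_\pi\to0$. □

**Lemma 4.** *If $\pi\ne\pi'$, then $\Delta_\pi$ and $\Delta_{\pi'}$ cannot both tend to zero along a test sequence.*

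**Proof.** Suppose that they do. Let $P$ and $P'$ be minimizing projections, and put $p_i=|Pe_i|^2$ and $p_i'=|P'e_i|^2$. Choose two types $k$ for which $\pi^{-1}(k)\ne\pi'^{-1}(k)$. For the $2M$ units $i$ of these types, no pair $(j,i)$ is admissible for both permutations.

Contract 4.3 with $e_i\otimes Pe_i\otimes P'e_i$ for these $i$. The student side is negligible by 4.1, and the teacher side reduces to the vectors $p_ip_i'e_i$. Hence $\sum(p_ip_i')^2=o(M)$, and so $\sum\min(p_i,p_i')=o(M)$.

After passing to a subsequence and possibly exchanging $P$ with $P'$, at least $M$ of these indices have $p_i\le p_i'$. Summing over them gives $(\sum e_ie_i^{\mathrm T})P\approx0$. This contradicts the last assertion of Lemma 2. □

**Lemma 5.** *If $\Delta_\pi\to0$ along a test sequence, then $\liminf F/\epsilon^8\ge\frac2{15}\delta^2\ell(\pi)$.*

**Proof.** We may assume that $\pi\ne\mathrm{id}$. Let $P$ be a minimizing projection, and put $p_i=|Pe_i|^2$ and $\xi_i=e_i\otimes e_i\otimes Pe_i$.

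Call a pair $(h,i)$ of teacher units, of types $k'$ and $k$ respectively, *reversed* if $k<k'$ but $\pi^{-1}(k)>\pi^{-1}(k')$. Put $U_{hi}=\langle e_h,e_i\rangle$ for reversed pairs and $U_{hi}=0$ otherwise. We test the error against the tensor

$$
\Theta=\sum_{h,i}U_{hi}\,\xi_h\otimes\xi_i,
$$

whose first slot is the output slot.

Center the matrices $\sum_{i\text{ of type }k}p_ie_ie_i^{\mathrm T}$, which have trace $\lceil\delta M\rceil$, and apply Definition 3 to products of two of them. This gives

$$
\mu:=\sum_{h,i}U_{hi}^2\,p_hp_i=\delta^2\ell(\pi)M+o(M).
$$

The Gram matrix of the $\xi_i$ differs from $\mathrm{diag}(p_i)$ by a matrix with absolute row sums $O(\theta)$. Thus $|\Theta|^2=\mu+o(M)$, and by 2.3,

$$
\|\mathrm{He}(\Theta)\|_2^2\le120\mu+o(M).\tag{4.9}
$$

We next use 2.3 to pair $\mathrm{He}(\Theta)$ with expression 2.1, for either the student or the teacher. The second sum in 2.1 contributes $O(\theta M)$. Indeed $|U_{hi}|\le\theta$, and for each $j$ the remaining sums over $h$ and $i$ are bounded by (B3).

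In the first sum, twelve permutations match both input slots of $\xi_h$ with $a_j$. Together they contribute $4\langle U,X^{\mathrm T}\omega Y\rangle$, where

$$
X_{jh}=\langle b_j,e_h\rangle\langle a_j,e_h\rangle\langle Pa_j,e_h\rangle,\qquad Y_{j'i}=\langle a_{j'},e_i\rangle^2\langle Pa_{j'},e_i\rangle .
$$

Every other permutation contributes $O(\theta M)$. To see this, bound $|U_{hi}|$ by $\theta$, and regard the other seven factors as edges of a graph on the indices $h,i,j,j'$. Each factor is an entry of a matrix of bounded operator norm. The graph contains two edge-disjoint spanning trees:

- If exactly one input slot of $\xi_h$ meets $a_j$, take $\{hj,\,jj',\,ij'\}$ and $\{hj,\,hj',\,ij'\}$. Here the edges $hj$ and $ij'$ occur twice.
- If neither does, take $\{hj',\,ij,\,jj'\}$ and $\{hj',\,ij,\,hj\}$. Here $hj'$ and $ij$ occur twice.

The squared product along a tree sums to $O(M)$, as one sees by summing over a leaf at a time. The seventh factor is bounded, so the Cauchy–Schwarz inequality gives the claim.

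For the teacher, $X\approx Y\approx\mathrm{diag}(p_i)$, and $\omega_{hi}=U_{hi}$ on reversed pairs. The pairing is therefore $4\mu+o(M)$.

For the student, 4.1 allows us to replace $X$ and $Y$ by their restrictions to admissible pairs. This changes the pairing by $o(M)$, since $|U|=O(\sqrt M)$ and all the matrices involved have bounded operator norm. If $(h,i)$ is reversed and both $(j,h)$ and $(j',i)$ are admissible, then $l(j)<l(j')$, so $\omega_{jj'}=0$. The student's pairing is therefore $o(M)$.

Theorem 1 now gives $\mathbb E\langle f-y,\mathrm{He}(\Theta)\rangle=\epsilon^4(4\mu+o(M))$. Together with 4.9, this yields $MF\ge\epsilon^8\left(\frac{16}{120}\mu-o(M)\right)$. □

**Proof of Theorem 2.** There is a constant $\tau>0$ such that the following statements hold whenever $\theta$, $\epsilon$, and $F(\mathbf w)/\epsilon^4$ are at most $\tau$:

(i) at most one $\pi$ has $\Delta_\pi(\mathbf w)\le2\tau$;

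(ii) if $\Delta_\pi(\mathbf w)\le\tau$, then $F(\mathbf w)\ge\frac18\delta^2\ell(\pi)\epsilon^8$.

Otherwise, counterexamples with $\tau\to0$ would contain a test sequence contradicting Lemma 4 or Lemma 5, because $\frac18<\frac2{15}$.

In the same way, Lemma 3 provides $c\in(0,\tau]$ such that some $\Delta_\pi(\mathbf w)$ is at most $\tau$ whenever $\theta$, $\epsilon$, and $F(\mathbf w)/\epsilon^4$ are at most $c$. Choose $\theta,\epsilon_0\le c$ with $L\theta^2<\tau$ and $C_L\epsilon_0^4<c$. Put

$$
V_\pi=\{\mathbf w\in\Omega_R:\ F(\mathbf w)\le c\epsilon^4,\ \ \Delta_\pi(\mathbf w)\le\tau\}.
$$

These sets are disjoint, closed, and $G$-invariant, and they cover the low-error set. They are bounded, since $\Omega_R$ controls the matrices and the hidden biases, while $F$ controls the output biases. Since $\Delta_\pi(\mathbf w_\pi)\le L\theta^2<\tau$, Theorem 1 shows that $\mathbf w_\pi\in V_\pi$ and gives the upper bound on the minimum. Statement (ii) gives the lower bound. The final assertions follow because disjoint compact sets lie at a positive distance from one another. □

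## 5 The Width Threshold

The number of spare units entered the argument in an essential way only at equation 4.7. In this section we show that the limit imposed there is a property of the surface itself.

**Theorem 3.** *For $0<\delta<1$ there are constants $R=R(\delta)$ and $C=C(L,\delta)$ such that a random teacher has the following property with probability tending to one as $M\to\infty$. Suppose that two hidden layers $l$ and $l'$ of the student each have at least $(3+\delta)M/2$ units. Let $\pi$ be any permutation, and let $\pi'$ be obtained from it by exchanging $\pi(l)$ and $\pi(l')$. Then, for every $\epsilon\le1$, there is a path in $\Omega_R$ from $\mathbf w_\pi$ to a point of the orbit $G\mathbf w_{\pi'}$ along which $F\le C\epsilon^8$.*

**Proof.** Any matrices with $B_kA_k=I$ for all $k$ are realized by the bias-free network

$$
W_1=A_1,\qquad W_{k+1}=A_{k+1}B_k,\qquad W_{L+1}=B_L .
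$$

By Theorem 1, it is enough to move the pairs $(a_j,b_j)$ of the two layers while keeping the operator norms bounded and keeping 4.2 and 4.3 exact.

Put $k=\pi(l)$, $k'=\pi(l')$, and $m=\lfloor(1+\delta)M/2\rfloor-1$. Call the first $m$ vectors of each of these two types *shared*, and the others of these types *private*. Let $\Pi$ and $\Pi'$ project onto the spans of the shared vectors of types $k$ and $k'$. We first show that $\Pi+\Pi'\ge\delta^2I/80$.

The inner products of the vectors of type $k'$ with the private vectors of type $k$ form a matrix distributed as $Z(Z^{\mathrm T}Z)^{-1/2}$, where $Z$ is a standard gaussian $M\times(M-m)$ matrix. With probability tending to one, $\|Z\|\le2\sqrt M$, and the first $m$ rows of $Z$ have least singular value at least $\sqrt m-\sqrt{M-m}-o(\sqrt M)\ge\delta\sqrt M/2$ (Davidson and Szarek 2001, Theorem II.13). We may assume this for all pairs of types. Then, for a unit vector $x$,

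$$
|\Pi'x|\ge\tfrac\delta4|x-\Pi x|-|\Pi x|\ge\tfrac\delta4-2|\Pi x|,
$$

which gives the desired bound.

We use configurations of the following form.

- For each shared $i$, layer $l$ contains the pair $(e_i,c_i)$ and layer $l'$ contains $(e_i,e_i-c_i)$, for some vector $c_i$.
- For each private $i$ there is a number $t_i\in[0,1]$. Layer $l$ contains $(e_i,t_ie_i)$ if $t_i>0$, and layer $l'$ contains $(e_i,(1-t_i)e_i)$ if $t_i<1$.
- All other units of the two layers have $b_j=0$.

The input vector of a unit with $b_j=0$ can be moved between zero and any $e_i$ without affecting 4.2 or 4.3.

Relation 4.3 is exact for all these configurations. Moreover, $B_lA_l+B_{l'}A_{l'}=2I$. So 4.2 is exact for both layers as soon as

$$
\sum_{i\text{ shared}}c_ie_i^{\mathrm T}=I-\sum_{h\text{ private}}t_he_he_h^{\mathrm T}.\tag{5.1}
$$

For every $t$, one solution is

$$
c_i(t)=\Big(I-\sum_{h\text{ private}}t_he_he_h^{\mathrm T}\Big)(\Pi+\Pi')^{-1}e_i .
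$$

Initially $t_i=1$ and $c_i=e_i$ on type $k$, while $t_i=0$ and $c_i=0$ on type $k'$. Since 5.1 is affine in the $c_i$, we can move them linearly to $c_i(t)$. Keeping $c_i=c_i(t)$, we then alternately raise one $t_i$ of type $k'$ to one and lower one $t_i$ of type $k$ to zero, until all have been changed. Finally, we move the $c_i$ linearly to $e_i$ on type $k'$ and to zero on type $k$, and return the unused input vectors to zero. The endpoint differs from $\mathbf w_{\pi'}$ only by interchanges of units.

Neither layer ever uses more than $2m+(M-m)+1\le(3+\delta)M/2$ units. Throughout the motion, the matrices $A_l,A_{l'}$ have operator norm at most $\sqrt2$, and $B_l,B_{l'}$ have operator norm $O(\delta^{-2})$. □

If every hidden layer has this many units, then these paths and their images under $G$ join every $\mathbf w_\pi$ to an optimum. For two hidden layers of equal width, Theorems 2 and 3 place the transition at exactly $3/2$ times the teacher's width.

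## 6 False Throngs and Gradient Descent

The results so far are uniform in the width. In this section the widths are fixed, and the smallness required of $\epsilon$ may depend on them. We first remove the restriction to $\Omega_R$ for students without spare units.

**Theorem 4.** *Let $r=0$, and fix a $\theta$-generic teacher, with $\theta$ sufficiently small in terms of $L$. Given a neighborhood of $\mathbf w_\pi$, for all sufficiently small $\epsilon$ this neighborhood contains a local minimum of $F$ on the whole weight space, with value at least $\ell(\pi)\epsilon^8/8$.*

**Proof.** Let $y^0$ be the output of the network in which $s$ is replaced by the identity, and let $\langle a_j,x\rangle+\gamma_j$ be the input of unit $j$ in that network. Uniformly near $\mathbf w_\pi$, we have in $L_2$

$$
y=y^0-\tfrac13\epsilon^2\sum_jb_j(\langle a_j,x\rangle+\gamma_j)^3+O(\epsilon^4).\tag{6.1}
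$$

We claim that $\mathbf w_\pi$ is an isolated solution of

$$
y^0=x,\qquad\sum_jb_j\otimes a_j^{\otimes3}=\sum_ie_i^{\otimes4},\qquad\sum_j\gamma_j\,b_j\otimes a_j^{\otimes2}=0.\tag{6.2}
$$

Consider a first-order variation of the pairs $(e_i,e_i)$, written as $\dot a_i=\lambda_ie_i+z_i$ with $z_i\perp e_i$, and $\dot b_i=v_i-3\lambda_ie_i$. The variation of the second equation is a sum over $i$ of four tensors. Each is obtained from $e_i^{\otimes4}$ by putting $v_i$ in the first slot or $z_i$ in one of the others. For fixed $i$ their sum has squared length $|v_i|^2+3|z_i|^2$.

For $i\ne i'$, the cross terms have the form

$$
\langle z_i,z_{i'}\rangle\langle e_i,e_{i'}\rangle^3\qquad\text{or}\qquad\langle z_i,e_{i'}\rangle\langle e_i,z_{i'}\rangle\langle e_i,e_{i'}\rangle^2,
$$

possibly with $v$ in place of $z$. Since $\sum e_ie_i^{\mathrm T}=LI$, their total is $O(L\theta)\sum(|v_i|^2+|z_i|^2)$. For small $\theta$, the variation therefore vanishes only if all $v_i$ and $z_i$ do.

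The variation of $B_lA_l=I$ then reads $-2\sum\lambda_ie_ie_i^{\mathrm T}=0$ within each type, so the $\lambda_i$ vanish. Thus the first two equations determine the matrices locally. The same estimate shows that the $e_i^{\otimes3}$ are linearly independent, so the third equation forces all $\gamma_j$ to vanish. The first equation then fixes the output biases. This proves the claim.

Choose a small closed ball about $\mathbf w_\pi$ that contains no other solution of 6.2. By compactness, 6.1, and the orthogonality of Hermite components, $F\ge c'\epsilon^4$ on its boundary for some $c'>0$ and all small $\epsilon$. At its center, $F\le C_L\epsilon^8$. The minimum over the ball is therefore interior. If the ball is small enough, this minimum lies in the valley $V_\pi$ of Theorem 2 for $R=2$ and $\delta=1$, which gives the lower bound. □

The images of these minima under $G$ form $L!-1$ false throngs, whose radii tend to that of the true throng as $\epsilon\to0$.

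We turn to the two-stage picture of learning proposed by Chen *et al.* (1993). The linear part of the error drives the weights at a speed of order one, and the nonlinear part at a speed $O(\epsilon^4)$. This suggests the following definition.

**Definition 5.** Let $T\ge1$. A solution of $\dot{\mathbf w}=-\nabla F(\mathbf w)$ with zero initial biases *succeeds on schedule $T$* if it stays in $\Omega_R$ for $0\le t\le T\epsilon^{-4}$, has $F\le1/(4M)$ at time $T$, and lies in the valley containing the teacher at time $T\epsilon^{-4}$.

**Theorem 5.** *Fix $L,R,\delta$, and $\theta$ as in Theorem 2, widths with $r\le(1-\delta)M$, and any $T\ge1$. The following holds for all sufficiently small $\epsilon$. For every $\theta$-generic teacher and every initial point with zero biases, descent succeeds on schedule $T$ for at most one of the $L!$ reorderings of the teacher. Consequently, for a random teacher conditioned to be $\theta$-generic and an independent initial point with zero biases, the probability of success on schedule $T$ is at most $1/L!$.*

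**Proof.** Constants in this proof may depend on the widths and on $T$. Because $f$ is odd, $F$ is an even function of the biases, and these remain zero. Put

$$
\Lambda(\mathbf w)=\mathbb E[yx^{\mathrm T}],\qquad \mathcal N(\mathbf w)=\epsilon^{-2}\big(y-\Lambda(\mathbf w)x\big).
$$

The error for the teacher $\mathbf w_\pi$ satisfies

$$
MF=|\Lambda(\mathbf w)-\Lambda(\mathbf w_\pi)|^2+\epsilon^4\|\mathcal N(\mathbf w)-\mathcal N(\mathbf w_\pi)\|_2^2 .
$$

Here $\mathcal N$ is $B\rho(u)$ with its linear component removed. The first two derivatives of $\Lambda$ and $\mathcal N$ are therefore bounded, uniformly in $\epsilon$, on the convex set of bias-free points of $\Omega_R$. By Theorem 1, $\Lambda(\mathbf w_\pi)=I+O(\epsilon^2)$, and

$$
\eta:=\Lambda(\mathbf w_\pi)-\Lambda(\mathbf w_{\pi'})=O(\epsilon^4),\qquad \mathcal N(\mathbf w_\pi)-\mathcal N(\mathbf w_{\pi'})=O(\epsilon^2).
$$

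Suppose that trajectories $\mathbf w$ and $\mathbf w'$ from the same point succeed for the teachers $\mathbf w_\pi$ and $\mathbf w_{\pi'}$. Put $q=\Lambda(\mathbf w)-\Lambda(\mathbf w_\pi)$ and $q'=\Lambda(\mathbf w')-\Lambda(\mathbf w_{\pi'})$.

For $t\ge T$ we have $|q|\le\frac12$, so the singular values of $\Lambda(\mathbf w)$ are at least $\frac14$. Now $\Lambda=W_{L+1}K$, where $K=\mathbb E[s(u_L)x^{\mathrm T}]$. Hence the gradient of $\frac12|q|^2$ with respect to $W_{L+1}$ has length $|qK^{\mathrm T}|\ge|q|/(4R)$. It follows that

$$
\frac{d}{dt}|q|^2\le-c'|q|^2+C\epsilon^4|q|
$$

for $T\le t\le T\epsilon^{-4}$, with $c'>0$. The integral of $|q|$ over $[0,T\epsilon^{-4}]$ is therefore bounded, and likewise that of $|q'|$.

Put $z=\mathbf w-\mathbf w'$ and $D=\Lambda(\mathbf w)-\Lambda(\mathbf w')$, so that $q-q'=D-\eta$. At either point, the derivative of $\Lambda$ in the direction $z$ is $D+O(|z|^2)$. Thus

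$$
\frac M4\frac d{dt}|z|^2\le-\langle D-\eta,D\rangle+C(|q|+|q'|+\epsilon^4)|z|^2+C\epsilon^6|z| .
$$

The first term is at most $|\eta|^2/4=O(\epsilon^8)$, and $\epsilon^6|z|\le\epsilon^4|z|^2+\epsilon^8$. Gronwall's inequality gives $|z|^2\le C\epsilon^4$ at the final time.

At that time $\Delta_\pi(\mathbf w)\le\tau$ and $\Delta_{\pi'}(\mathbf w')\le\tau$, where the types keep their original labels. For small $\epsilon$ it follows that $\Delta_{\pi'}(\mathbf w)\le2\tau$. Statement (i) in the proof of Theorem 2, applied to the teacher $\mathbf w_\pi$, gives $\pi=\pi'$.

For a random teacher the $L!$ events of success are thus disjoint. They have equal probabilities because the $O_k$ are exchangeable. □

## 7 Implications

A small radius does not by itself make a throng of optima an easy target. In the setting studied here, weak nonlinearity makes the layers nearly commute. The exact symmetry group $G$, a product of Weyl groups of type $B$, is then accompanied by an approximate symmetry under the symmetric group on the layers, the Weyl group of type $A_{L-1}$. The exact symmetry multiplies optima and traps alike, while the approximate one produces $L!-1$ false valleys for the one true valley. The lower bound on the error in each valley is proportional to the length $\ell(\pi)$ in the second group.

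The results also indicate how much spare width depth can demand. One or two extra units remove the families of shallow minima studied by Arjevani and Field (2022). Removing the barrier to exchanging two layers takes a number of spare units asymptotically equal to the size of an entire layer. The proofs show why. With fewer units there is a subspace of inputs on which each student layer is committed to a single teacher layer. With more, the duplicated units span the input space and can compensate for every intermediate step.

Several questions remain. Theorem 2 allows any fixed bound $R$, but the gain must be small in terms of $R$, and paths that leave $\Omega_R$ are not controlled. Theorem 3 lowers the barrier to $O(\epsilon^8)$, but does not show that all local minima disappear. Theorem 5 concerns descent on a fixed schedule, and does not exclude later success by a trajectory that has not yet entered a false valley. Finally, our constants $\epsilon_0$ and $\theta$ are not explicit, and we do not know whether the valleys persist at unit gain or for ill-conditioned teachers.

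## References

Arjevani, Y., and Field, M. 2022. Annihilation of spurious minima in two-layer ReLU networks. arXiv:2210.06088.

Bercovici, H., and Voiculescu, D. 1998. Regularity questions for free convolution. *Oper. Theory Adv. Appl.* **104**, 37–47.

Chen, A. M., Lu, H., and Hecht-Nielsen, R. 1993. On the geometry of feedforward neural network error surfaces. *Neural Comp.* **5**, 910–927.

Collins, B., and Śniady, P. 2006. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Commun. Math. Phys.* **264**, 773–795.

Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Volume 1, pp. 317–366. North-Holland, Amsterdam.

Ding, T., Li, D., and Sun, R. 2022. Suboptimal local minima exist for wide neural networks with smooth activations. *Math. Oper. Res.* **47**, 2784–2814.

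Fiedler, C., Fornasier, M., Klock, T., and Rauchensteiner, M. 2023. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. *Appl. Comput. Harmon. Anal.* **62**, 123–172.

Fukumizu, K., and Amari, S. 2000. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* **13**, 317–327.

Horn, R. A., and Johnson, C. R. 2013. *Matrix Analysis*, 2nd ed. Cambridge University Press, Cambridge.

Huang, J., Loureiro, B., and Sarao Mannelli, S. 2026. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412.

Kruskal, J. B. 1977. Three-way arrays: Rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra Appl.* **18**, 95–138.

Lovitz, B., and Petrov, F. 2023. A generalization of Kruskal's theorem on tensor decomposition. *Forum Math. Sigma* **11**, e27.

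Martinelli, F., Şimşek, B., Gerstner, W., and Brea, J. 2024. Expand-and-cluster: Parameter recovery of neural networks. *Proc. 41st International Conference on Machine Learning*.

Meckes, E. S. 2019. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, Cambridge.

Pennington, J., Schoenholz, S. S., and Ganguli, S. 2017. Resurrecting the sigmoid in deep learning through dynamical isometry: Theory and practice. *Advances in Neural Information Processing Systems* **30**.

Pisier, G. 1986. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* **1206**, 167–241.

Safran, I., and Shamir, O. 2018. Spurious local minima are common in two-layer ReLU neural networks. *Proc. 35th International Conference on Machine Learning*.

Saxe, A. M., McClelland, J. L., and Ganguli, S. 2014. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. *Proc. International Conference on Learning Representations*.

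Şimşek, B., Ged, F., Jacot, A., Spadaro, F., Hongler, C., Gerstner, W., and Brea, J. 2021. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. *Proc. 38th International Conference on Machine Learning*.

Veit, A., Wilber, M., and Belongie, S. 2016. Residual networks behave like ensembles of relatively shallow networks. *Advances in Neural Information Processing Systems* **29**.

Venturi, L., Bandeira, A. S., and Bruna, J. 2019. Spurious valleys in one-hidden-layer neural network optimization landscapes. *J. Mach. Learn. Res.* **20**(133), 1–34.

Zimmermann, J. P., Balakin, A., Grillo, M., and Loho, G. 2026. Removing spurious minima for planar features by skip connections. arXiv:2610.01728.
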